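\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem*{proofsketch}{Proof sketch}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Identifying Latent Metric Structures\\ with Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two generative models can describe the same data with different latent coordinates. \citet{syrota2025} proved that the latent geometry survives this ambiguity: under mild conditions, the map between the two latent spaces is an isometry of the pullback metrics. Their proof rests on the theory of embedded submanifolds, and through it on the inverse function theorem. We prove the full result with neither. The increments of the map satisfy an exact linear system, and solving that system gives its derivatives. For distances, the same argument covers $C^1$ decoders on arbitrary compact latent sets.
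\end{abstract}

\section{Introduction}

A conclusion drawn from a latent representation should not depend on which of several equally good models training happened to return. Latent coordinates fail this test. \citet{syrota2025} showed that distances, angles, volumes and curvature pass it, provided that they are measured through the decoder.

Nearly all the mathematical content of their theorem lies in one step. Decoders $f_a$ and $f_b$ with a common image are related by the bijection $A=f_b^{-1}\circ f_a$, and one must show that $A$ is smooth. The chain rule does not show this, since $f_b^{-1}$ is usually defined only on a thin subset of the observation space. The usual remedies are to give that subset a canonical smooth structure, or to extend $f_b^{-1}$ locally beyond it. Both call on the inverse function theorem to solve a nonlinear equation.

\textbf{In this paper}, we use the fact that the relevant equation, $f_b\circ A=f_a$, already has a solution by hypothesis. It only remains to differentiate that solution, and the fundamental theorem of calculus reduces this to linear algebra. The resulting proof puts no manifold structure on the image, uses no fixed point theorem, and needs no shortest curve. Its ingredients are classical, and we trace them in Sec.~\ref{sec:related}.

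\section{Background and notation}
\label{sec:background}

We work in the setting of \citet{syrota2025}, which builds on \citet{xi2023}.

\textbf{Deep latent variable models} have parameters $\theta=(f,P_Z)$, where $P_Z$ is a distribution on the latent space $\Z$ and $f:\Z\to\D$ is a decoder from a family $\F$. An observation is a noisy version of $f(Z)$ with $Z\sim P_Z$, and its law is written $P_\theta$. Parameters $\theta_a,\theta_b$ are \emph{equivalent} if $P_{\theta_a}=P_{\theta_b}$. We write $\Z_a,\Z_b$ for their copies of $\Z$.

\textbf{Indeterminacy transformations} between equivalent parameters are measurable bijections $T:\Z_a\to\Z_b$ with $f_a\circ T^{-1}=f_b$.\footnote{\citet{xi2023} require this equation only almost everywhere. Under that convention, pointwise statements refer to the representative that satisfies it everywhere.}

\textbf{Identifiable tasks} are unaffected by these transformations. A task selects latent points $z=s(\theta,x)$ from data $x$ and returns $t(\theta,x,z)$. It is identifiable if every such $T$ satisfies
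\begin{equation}
\label{eq:task}
s(\theta_b,x)=T(s(\theta_a,x)),\qquad t(\theta_b,x,T(z))=t(\theta_a,x,z).
\end{equation}
The selection used throughout is $s(\theta,x)=f^{-1}(x)$ for $x\in f(\Z)$. Inputs and outputs that are themselves latent points, curves, vectors or tensors are compared through $T$ and its differential.

\textbf{Pullback metrics} transfer a Riemannian metric $g^\D$ on $\D$ to the latent space by $g^f(v,w)=g^\D(\dd f(v),\dd f(w))$, or $g^f=f^*g^\D$ for short. The associated geodesic distance is
\begin{equation}
\label{eq:distance}
d_{g^f}(z_1,z_2)=\inf_\gamma\int_0^1|\gamma'|_{g^f}\,\dd t
=\inf_\gamma\int_0^1|(f\circ\gamma)'|_{g^\D}\,\dd t.
\end{equation}
Here $\gamma$ ranges over piecewise $C^1$ curves in $\Z$ from $z_1$ to $z_2$, and $\inf\varnothing=\infty$.

\textbf{Least squares} provides the left inverse $B^+=(B^\top B)^{-1}B^\top$ of a matrix $B$ with full column rank. Such matrices form the open set $\det(B^\top B)\neq0$. On this set $B\mapsto B^+$ is rational, hence smooth.

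\section{Problem statement}

\subsection{Assumptions on the decoders}

The latent space $\Z$ is a smooth manifold. It may have boundary or corners, so balls and cubes are included (Appendix~\ref{app:geometry}). The observation space $(\D,g^\D)$ is any Riemannian manifold. As in \citet{syrota2025}, the decoders are smooth and we assume:
\begin{enumerate}[label=\textbf{A\arabic*},itemsep=0pt]
\item compactness of $\Z$;
\item injectivity of each $f\in\F$;
\item injectivity of $\dd f_z$ for each $f\in\F$ and $z\in\Z$;
\item a common image $\M=f(\Z)$ for all $f\in\F$.
\end{enumerate}

\subsection{Regularity of the generator transformation}

By A2 and A4, the \emph{generator transformation} $A=f_b^{-1}\circ f_a$ is a bijection from $\Z_a$ to $\Z_b$. It is the only map with
\begin{equation}
\label{eq:key}
f_b\circ A=f_a,
\end{equation}
so any indeterminacy transformation between $\theta_a$ and $\theta_b$ equals $A$.

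\begin{problem}
\label{prob}
Show directly from Eq.~\ref{eq:key} that $A$ is a diffeomorphism and preserves the pullback geometry.
\end{problem}

\section{Main results}

\paragraph{Strategy at a glance.}
We show that a map into the latent space is as smooth as its decoded version. This allows us to differentiate Eq.~\ref{eq:key}, and the theorems follow. Each sketch below is expanded to a complete proof in Appendix~\ref{app:proofs}.

\subsection{Identifiability via a linear system}

\begin{lemma}
\label{lem:lift}
Let $1\le k\le\infty$, and let $f:\Z\to\D$ be a $C^k$ map satisfying A1--A3. Let $u$ be any map from a manifold $N$ to $\Z$. If $\varphi=f\circ u$ is $C^k$, then so is $u$. In local coordinates, with $J$ the Jacobian of $f$,
\begin{equation}
\label{eq:derivative}
\partial_i u=(J\circ u)^+\,\partial_i\varphi.
\end{equation}
\end{lemma}

\begin{proofsketch}
Compactness and injectivity make $u$ continuous. Increments satisfy $\Delta\varphi=S\,\Delta u$ exactly, where $S$ is the average of $J$ along a short segment. Hence $\Delta u=S^+\Delta\varphi$, which gives Eq.~\ref{eq:derivative} in the limit. That equation raises the regularity of $u$ one order at a time.
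\end{proofsketch}

The next two statements are Theorems 4.5 and 4.7 of \citet{syrota2025}. Together they solve Problem~\ref{prob}.

\begin{theorem}
\label{thm:isometry}
Assume A1--A4, and let $\theta_a,\theta_b$ be equivalent. Then $A$ is a smooth diffeomorphism and
\begin{equation}
\label{eq:isometry}
A^*g^{f_b}=g^{f_a}.
\end{equation}
Curve lengths, angles, areas, volumes, the Ricci tensor, geodesics, parallel transport and the exponential map are all identifiable.
\end{theorem}

\begin{proofsketch}
Apply Lemma~\ref{lem:lift} to $A$ and $A^{-1}$, then differentiate Eq.~\ref{eq:key}. In coordinates matched by $A$, the two metrics have the same matrix, so everything computed from that matrix agrees.
\end{proofsketch}

\begin{theorem}
\label{thm:distance}
Under the same assumptions, the geodesic distance is identifiable: for all $z_1,z_2\in\Z_a$,
\begin{equation}
\label{eq:equal}
d_{g^{f_a}}(z_1,z_2)=d_{g^{f_b}}(A(z_1),A(z_2)).
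\end{equation}
\end{theorem}

\begin{proofsketch}
The curves $\gamma$ and $A\circ\gamma$ decode to the same curve, so the two infima range over the same set of numbers.
\end{proofsketch}

\subsection{Identifiability on arbitrary compact sets}

The latent region retained after training need not be a manifold, and activations such as the standard ELU are $C^1$ without being $C^2$. Since we never treat $\M$ as a manifold, neither fact obstructs the argument for distances.

\begin{proposition}
\label{prop:sets}
Let $\Z_a,\Z_b\subset\R^n$ be compact sets, and let $f_a,f_b$ be $C^1$ maps from open neighborhoods of these sets into $\D$. Suppose that each map is injective on its compact set and has injective differential there, and that $f_a(\Z_a)=f_b(\Z_b)$. Then Eq.~\ref{eq:equal} holds.
\end{proposition}

\begin{proofsketch}
Apply the argument of Lemma~\ref{lem:lift} to $A\circ\gamma$, one curve at a time.
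\end{proofsketch}

\subsection{Main takeaways}

Each assumption has a specific job in the proof.
\begin{itemize}[itemsep=0pt]
\item Injectivity and the common image make $A$ exist.
\item Compactness makes it continuous.
\item Full rank turns continuity into smoothness, through Eq.~\ref{eq:derivative}.
\end{itemize}

\section{Relations to existing work}
\label{sec:related}

\textbf{Identifiability of metric structures} is due to \citet{syrota2025}, and our chain rule computation of Eq.~\ref{eq:isometry} is theirs. They first show that each decoder is an embedding whose image is a submanifold \citep[Propositions 4.22 and 5.2]{lee2013}, and then compose two diffeomorphisms through $\M$. The composition requires the smooth structures that $f_a$ and $f_b$ induce on $\M$ to agree. This is a uniqueness theorem \citep[Theorem 5.31]{lee2013}, obtained from the rank theorem and hence from the inverse function theorem. Lemma~\ref{lem:lift} replaces this whole chain. For distances, they choose a minimizing curve and use that isometries carry geodesics to geodesics. We use the standard comparison of all curves, so the infimum need not be attained. The generator transformation and the notion of a task come from \citet{xi2023}.

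\textbf{Latent space geometries} were already known to be invariant under smooth reparametrization \citep{hauberg2018}, and \citet{yu2025} prove this for lengths and energies. Those arguments begin with a smooth change of coordinates, which here is the thing to be established. \citet[Proposition 2.3]{syrota2026} obtain an isomorphism of latent metric measure spaces by composing through a data manifold whose geometry is part of their hypotheses.

\textbf{The inverse function theorem} gives the shortest alternative proof that we know. Having shown that $A$ is continuous, take a left inverse $L$ of the Jacobian of $f_b$ at a point, and write locally $A=(L\circ f_b)^{-1}\circ L\circ f_a$. The usual proof of that theorem first uses a contraction to show that the map is locally injective with open image, and then proves that the inverse is differentiable \citep[Theorem 9.24]{rudin1976}. Our argument corresponds to the second stage alone. The contraction, its estimates, the fixed point theorem and the auxiliary map $L\circ f_b$ all drop out. There is also no need to extend a decoder across the boundary of $\Z$.

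\textbf{Differentiating through an exact linear identity} is an old idea. The averaged Jacobian is the one in Hadamard's lemma, and inverting a continuous slope is the Carath\'eodory approach to the derivative of an inverse \citep[see][]{kuhn1991,acosta1994}. The induction on regularity is standard, as is the fact that continuous lifts of smooth maps through immersions are smooth \citep[cf.][Theorem 5.29]{lee2013}. The closest relative of Lemma~\ref{lem:lift} that we know is a first-order statement with a left inverse in Mathlib, where it is called the easy half of the inverse function theorem \citep{mathlib}. We claim none of these devices as new. Our contribution is to show that they suffice for the entire identifiability theorem.

\section{Weaknesses and open questions}

\textbf{The saving lies in what must be proved.}
If the inverse function theorem is taken for granted, the alternative in Sec.~\ref{sec:related} also takes only a few lines. Our proof is simpler once the results being invoked are counted as part of the argument.

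\textbf{Compactness cannot just be deleted.}
The classical figure eight shows why \citep[cf.][Example 4.19]{lee2013}. On $(-\pi,\pi)$, the decoders $f_a(z)=(\sin z,\sin2z)$ and $f_b(z)=(-\sin z,\sin2z)$ satisfy A2--A4. Their generator transformation is $A(z)=z-\pi\operatorname{sign}(z)$, with $A(0)=0$. It preserves the uniform distribution, so uniform priors give equivalent models. Yet $A$ is discontinuous.

\textbf{The images must agree exactly.}
As in the original proof, A4 does the statistical work, and $P_{\theta_a}=P_{\theta_b}$ is not otherwise used. Decoders trained on finite data will at best have nearby images. Eq.~\ref{eq:key} may then have no solution, and our argument does not say how far their distances can differ.

\section{Conclusion}

The identifiability of latent geometry follows from the equation $f_b\circ A=f_a$ once we may differentiate it. One compactness argument and one linear system justify doing so. This recovers the theorems of \citet{syrota2025} in full, and extends the result on distances to $C^1$ decoders on arbitrary compact sets.

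\begin{thebibliography}{11}

\bibitem[Acosta and Delgado(1994)]{acosta1994}
E.~Acosta and C.~Delgado. Fr\'echet vs.\ Carath\'eodory. \emph{American Mathematical Monthly}, 101(4):332--338, 1994.

\bibitem[Hauberg(2018)]{hauberg2018}
S.~Hauberg. Only Bayes should learn a manifold. arXiv:1806.04994, 2018.

\bibitem[Kuhn(1991)]{kuhn1991}
S.~Kuhn. The derivative \`a la Carath\'eodory. \emph{American Mathematical Monthly}, 98(1):40--44, 1991.

\bibitem[Lee(2013)]{lee2013}
J.~M. Lee. \emph{Introduction to Smooth Manifolds}. Springer, second edition, 2013.

\bibitem[Mathlib Community(n.d.)]{mathlib}
The Mathlib Community. Mathlib documentation, module\\ \texttt{Mathlib.Analysis.Calculus.FDeriv.OfCompLeft}.

\bibitem[Rudin(1976)]{rudin1976}
W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem[Syrota et~al.(2025)]{syrota2025}
S.~Syrota, Y.~Zainchkovskyy, J.~Xi, B.~Bloem-Reddy, and S.~Hauberg. Identifying metric structures of deep latent variable models. In \emph{ICML}, 2025. arXiv:2502.13757.

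\bibitem[Syrota et~al.(2026)]{syrota2026}
S.~Syrota, A.~Lopez I Serrano, J.~Franck, and S.~Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

\bibitem[Wockel(2006)]{wockel2006}
C.~Wockel. Smooth extensions and spaces of smooth and holomorphic mappings. \emph{Journal of Geometry and Symmetry in Physics}, 5:118--126, 2006.

\bibitem[Xi and Bloem-Reddy(2023)]{xi2023}
Q.~Xi and B.~Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. In \emph{AISTATS}, 2023. arXiv:2206.00801.

\bibitem[Yu et~al.(2025)]{yu2025}
H.~Yu, B.~Inal, G.~Arvanitidis, S.~Hauberg, F.~Locatello, and M.~Fumero. Connecting neural models latent geometries with relative geodesic representations. In \emph{NeurIPS}, 2025. arXiv:2506.01599.

\end{thebibliography}

\appendix

\section{Geometric conventions}
\label{app:geometry}

Manifolds are Hausdorff, second countable and modeled on $[0,\infty)^j\times\R^{n-j}$. Every point therefore has arbitrarily small coordinate neighborhoods that are \emph{boxes}, meaning products of nondegenerate intervals. Boxes are convex.

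A map on a box is $C^k$ if it and its partial derivatives up to order $k$, taken one-sidedly on faces where necessary, exist and are continuous. Smooth means $C^\infty$. Some texts instead define smoothness at boundary points by local extendability. The two conventions are equivalent \citep[see][]{wockel2006}, and we use the first throughout.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
\emph{Continuity.} If $C\subseteq\Z$ is closed, then $f(C)$ is compact by A1, hence closed. By A2, $u^{-1}(C)=\varphi^{-1}(f(C))$, which is closed. So $u$ is continuous. Near any point of $N$ we may therefore work in coordinates, with $u$ mapping a box $U$ into a box $V$ that $f$ maps into a single chart of $\D$.

\emph{First derivative.} Fix $p\in U$ and a coordinate direction $e_i$. For $t\ne0$ with $p_t=p+te_i\in U$, the segment from $u(p)$ to $u(p_t)$ lies in $V$. The fundamental theorem of calculus for $f$ along this segment gives
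\[
\varphi(p_t)-\varphi(p)=S_t\,\bigl(u(p_t)-u(p)\bigr),
\qquad
S_t=\int_0^1J\bigl((1-s)u(p)+s\,u(p_t)\bigr)\,\dd s.
\]
Since $u$ and $J$ are continuous, $S_t\to J(u(p))$ as $t\to0$. The limit has full column rank by A3, and hence so does $S_t$ for small $t$. Thus
\[
\frac{u(p_t)-u(p)}{t}
=S_t^+\,\frac{\varphi(p_t)-\varphi(p)}{t}
\;\longrightarrow\;J(u(p))^+\,\partial_i\varphi(p),
\]
which proves Eq.~\ref{eq:derivative} on $U$.

\emph{Higher derivatives.} Both $J$ and $\partial_i\varphi$ are $C^{k-1}$. If $u$ is $C^r$ with $0\le r<k$, then the right side of Eq.~\ref{eq:derivative} is $C^r$, so $u$ is $C^{r+1}$. Induction from $r=0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isometry}]
The maps $f_b\circ A=f_a$ and $f_a\circ A^{-1}=f_b$ are smooth, so $A$ and $A^{-1}$ are smooth by Lemma~\ref{lem:lift}. The chain rule gives
\[
A^*g^{f_b}=A^*f_b^*g^\D=(f_b\circ A)^*g^\D=f_a^*g^\D=g^{f_a}.
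\]

For identifiability we check Eq.~\ref{eq:task}, where necessarily $T=A$. The selection condition is $f_b^{-1}(x)=A(f_a^{-1}(x))$, which holds by the definition of $A$.

For the output condition, pair each chart $\psi$ of $\Z_b$ with the chart $\psi\circ A$ of $\Z_a$. In these coordinates $A$ is the identity, so by Eq.~\ref{eq:isometry} both metrics have the same matrix function $G$. Angles and the elements of length, area and volume are given by formulas in $G$. The Ricci tensor and the coefficients of the geodesic and parallel transport equations are given by formulas in $G$ and its derivatives. All of these coincide in the paired charts, and so do the solutions of the two equations. Evaluating geodesics at time one gives $A(\exp_zv)=\exp_{A(z)}(\dd A_zv)$, with either side defined exactly when the other is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Since $A$ is a diffeomorphism, $\gamma\mapsto A\circ\gamma$ is a bijection from the piecewise $C^1$ curves joining $z_1$ to $z_2$ onto those joining $A(z_1)$ to $A(z_2)$. The same is true of smooth or piecewise smooth curves, should these be preferred in Eq.~\ref{eq:distance}. As $f_b\circ(A\circ\gamma)=f_a\circ\gamma$, corresponding curves have equal length, and the infima agree. This is the output condition in Eq.~\ref{eq:task}, and the selection condition was checked above.
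\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
Let $\gamma$ be a $C^1$ curve in $\Z_a$. Follow the proof of Lemma~\ref{lem:lift} with $k=1$, $f=f_b$, $u=A\circ\gamma$ and $\varphi=f_a\circ\gamma$. The continuity step needs only that $f_b$ is continuous and injective on the compact set $\Z_b$. For $V$, take a small open box in the domain of $f_b$. The segments may now leave $\Z_b$, but the rank assumption is used only at the points $u(p)\in\Z_b$. Hence $A\circ\gamma$ is $C^1$.

Applying this piece by piece, and likewise to $A^{-1}$, shows that $\gamma\mapsto A\circ\gamma$ is again a bijection of piecewise $C^1$ curves. It leaves the decoded curve unchanged, so the infima in Eq.~\ref{eq:distance} agree.
\end{proof}

\end{document}
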